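# Largest eigenvalue of a random quasi 1D Hamiltonian with a bulge. Where the planar approximation ends.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centered Gaussian band matrices of width $b$ whose variances are of order $1/b$, change over $d$ band widths, and have row sums with a single quadratic maximum. Silvestrov described their spectral edge in the planar approximation and estimated its range of validity as $d\ll b^{3/5}$. We prove that, for the largest eigenvalue, this range is exact. Throughout it the largest eigenvalue has Tracy–Widom fluctuations about the planar edge, with an explicit effective matrix size, and its eigenvector has an explicit profile. For $d\gtrsim b^{3/5}$ a lower bound on the tail excludes this limit. For $d\gg b^{3/5}$ and $\log d\ll b$ the planar edge is exceeded by an amount of order $(b^{-1}\log(d/b^{3/5}))^{4/5}$. For a maximum of order $p\ge1$ the threshold is $b^{(p+4)/5p}$.

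**1.** A band matrix whose parameters drift along the diagonal models a disordered wire of variable thickness. Silvestrov [1] studied its spectral edge by summing planar graphs. Let $b$ be the band width and $bd$ the length over which the parameters change. For a linear drift he obtained the Painlevé I equation. Near a bulge he obtained $y''+y^2=\varepsilon+x^2$ and a square-root edge. By comparing energy scales he expected the other graphs to be negligible for $d\ll b$ and $d\ll b^{3/5}$, respectively. Here we control all graphs and find when the planar description of a bulge holds for the largest eigenvalue.

Let $b,d\to\infty$ and $I=\{i\in\mathbb Z:|i|\le bd\}$. The centered Gaussian matrix $H$ on $I$ is real symmetric ($\beta=1$) or Hermitian ($\beta=2$), with
$$\mathbb E\,H_{ij}H_{kl}=S_{ij}\big(\delta_{il}\delta_{jk}+(2-\beta)\delta_{ik}\delta_{jl}\big).\tag{1}$$
The symmetric array $S$ is given on $\mathbb Z^2$ and satisfies
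$$\frac{\mathbf 1_{|i-j|\le b}}{C_0b}\le S_{ij}\le\frac{C_0\mathbf 1_{|i-j|\le C_0b}}{b}.\tag{2}$$
As in [1], put
$$W_i=\sum_{j\in\mathbb Z}S_{ij},\qquad A_i=\sum_{j\in\mathbb Z}S_{ij}\frac{j-i}b,\qquad B_i=\frac12\sum_{j\in\mathbb Z}S_{ij}\Big(\frac{j-i}b\Big)^2.$$
Fix $p\ge1$ and introduce the scales
$$X_i=\frac i{bd},\qquad \ell=d^{p/(p+4)},\qquad \epsilon_c=\max(\ell^{-4},b^{-4/5}),\qquad d_c=b^{(p+4)/5p}.$$
Thus $d\ll d_c$ means $\ell^5\ll b$. We assume, uniformly in $i\in I$,
$$1-W_i=(1+o(1))U(X_i)+o(\epsilon_c),\qquad |A_i|\le C_0/d,\tag{3}$$
and that $B_i\to B$ uniformly for $|i|=O(b\ell)$. Here $U$ is a fixed continuous function, positive away from $0$, with $U(X)\sim|X|^p$ at $0$.

The bulge of [1] is the case $p=2$. An example is $S_{ij}=b^{-1}F(\frac{i+j}{2bd},\frac{i-j}b)$, subject to (2), where $F\in C^2$ is even in its second argument and $\int F(X,\xi)\,d\xi=1-U(X)$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$, and let $E_*$ be the upper edge of the planar density of states. We prove three statements under these assumptions.

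**(I)** *There are $c,C>0$ such that, for large $b,d$ and $C\epsilon_c\le\epsilon\le c$,*
$$1-\exp\big(-\nu e^{-Cb\epsilon^{5/4}}\big)\le\mathbb P(\lambda_1>2+\epsilon)\le C\nu e^{-cb\epsilon^{5/4}},\qquad \nu=(\ell^4\epsilon)^{1/4+1/p}.\tag{4}$$

**(II)** *Let $d/d_c\to0$. The problem*
$$By_0''+y_0^2=\varepsilon_0+|x|^p,\qquad B\psi''+2y_0\psi=0,\qquad\psi>0,\quad\textstyle\int\psi^2=1\tag{5}$$
*has exactly one solution $(\varepsilon_0,y_0,\psi)$ on $\mathbb R$ with $y_0\to-\infty$ at most polynomially. We have $\ell^4(E_*-2)\to\varepsilon_0$. For each fixed $j$,*
$$N^{2/3}(\lambda_1-E_*,\dots,\lambda_j-E_*)\Rightarrow\text{the top }j\text{ points of the Airy}_\beta\text{ process},\qquad N=b\ell\,\frac{(\int\psi)^{3/2}}{(\int\psi^3)^{1/2}}.\tag{6}$$
*If $\Psi$ is the unit eigenvector of $\lambda_1$ and $f\in C_c^\infty(\mathbb R)$, then in probability*
$$\sum_if(i/b\ell)\,|\Psi_i|^2\to\int f\psi\Big/\!\int\psi .\tag{7}$$

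**(III)** *If $\liminf d/d_c>0$, then (6) fails. If $d/d_c\to\infty$ and $\log d=o(b)$, then with probability tending to one*
$$\lambda_1-E_*\asymp\big(b^{-1}\log(d/d_c)\big)^{4/5}.\tag{8}$$
*Whatever the relation between $d$ and $b$, $\liminf\mathbb P(\lambda_1>E_*+tb^{-4/5})>0$ for every fixed $t$.*

So no choice of $p$ and $d$ lets the planar edge predict $\lambda_1$ with error $o(b^{-4/5})$. For $p=2$ the threshold is $b^{3/5}$. For a corner, $p=1$, it is $b$, and the first equation in (5) is Painlevé I on each half-line. We do not match the constants in (4) or identify the limit law at $d\asymp d_c$.

The system (5) for $p=2$ appears in [1], together with an energy-smoothed form of (7). For homogeneous bands the nonplanar graphs were studied in [2]. Sodin [3] proved the transition for such bands with unimodular entries, as well as a tail upper bound with exponent $5/4$. His threshold $d\sim b^{1/5}$ is the limit of $d_c$ as $p\to\infty$. The exponent $5/4$ also occurs in the solvable model of [4].

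Liu and Zou [5] obtain the Tracy–Widom law for very general variance profiles, but require all row sums to be equal. Unequal row sums are allowed in [6], which needs mean-field variances. The general bounds of [7] cover our model and give $|\lambda_1-E_*|\lesssim b^{-1/4}$ up to logarithms. We use the reduction of graphs to skeletons, as in [8, 9, 5], and compare with the Gaussian ensembles, as in [10, 9]. The additional work is to control the propagators built on the inhomogeneous solution of the Dyson equation, all the way to its edge.

**2.** We begin with the planar Green function. Below, $c,C$ are positive constants independent of $b,d$. Vectors are compared entrywise and are identified with diagonal matrices. Symmetric matrices are compared as forms. Up to and including (17), $I$ may be replaced by a subinterval, to which $S$ is then restricted.

Let $m_i(z)$ be the sum over rooted plane trees with vertex labels in $I$ and root label $i$. A tree with $n$ edges has weight $z^{-2n-1}\prod S_{jk}$. Then
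$$1/m+Sm=z,\tag{9}$$
and $E_*$ is the infimum of the $z>0$ for which these series converge. Since $1/z\le m_i\le z/S_{ii}$, they converge at $E_*$ too. The function $m$ is continuous, decreasing and convex on $[E_*,\infty)$. Iterating $m\mapsto(1+mSm)/z$ from zero gives a comparison principle: if $\bar m>0$ and $1/\bar m+S\bar m\le z$, then $z\ge E_*$ and $m(z)\le\bar m$.

Put $T(z,z')=1/(m(z)m(z'))-S$ and $T(z)=T(z,z)$. By (9),
$$T(z,z')\big(m(z)-m(z')\big)=(z'-z)\mathbf 1,\qquad T(z)(-m'(z))=\mathbf 1.\tag{10}$$
So $T(z,z')$ is positive definite, with entrywise nonnegative inverse, unless $z=z'=E_*$. The matrix $T(E_*)\ge0$ is singular, since otherwise the implicit function theorem would give a positive solution of (9) below $E_*$. Its kernel is spanned by a positive vector. The propagators will be
$$K(z,z')=S+ST(z,z')^{-1}S,\qquad J(z)=\mathbf 1+ST(z)^{-1}\mathbf 1=-m'/m^2.\tag{11}$$
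Their entries decrease with the energies, and $K(z,z)\mathbf 1\le CJ(z)$.

We need three elementary tools. First, if $T+S$ is diagonal, then
$$\langle\chi f,T\chi f\rangle=\langle\chi^2f,Tf\rangle+\tfrac12\textstyle\sum_{j,k}S_{jk}f_jf_k(\chi_j-\chi_k)^2.\tag{12}$$

Second, let $\mathcal E(f)=\frac12\sum_{i,j\in I}S_{ij}(f_i-f_j)^2$. Cut $I$ into blocks of length between $b/4$ and $b/2$, and let $\bar f$ denote block averages. By (2),
$$\|f-\bar f\|^2+b\textstyle\sum_k(\bar f_{k+1}-\bar f_k)^2\le C\mathcal E(f).$$
Let $P$ be $S$ with its rows normalized to sum to one. For $\mu\le C$ and $|I|\ge cb/\sqrt\mu$, the one-dimensional Sobolev inequalities for $\bar f$ give
$$(Sf)_i^2\le\frac{C}{b\sqrt\mu}\big(\mathcal E(f)+\mu\|f\|^2\big),\qquad |(Pf)_i-(Pf)_j|^2\le\frac Cb\Big(1+\frac{|i-j|}b\Big)\mathcal E(f).\tag{13}$$
Since $(ST^{-1}S)_{ii}=\sup_f(Sf)_i^2/\langle f,Tf\rangle$, a lower bound on $T$ bounds the entries of $K$.

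Third, for $f_i=f(i/bL)$, Taylor's formula gives
$$(\Delta f)_i:=\sum_{j\in\mathbb Z}S_{ij}(f_j-f_i)=L^{-1}A_if'(i/bL)+L^{-2}B_if''(\xi),\qquad|\xi-i/bL|\le C_0/L.\tag{14}$$

*Energies above the edge.* Let $z=2+\epsilon$ with $C_1\epsilon_c\le\epsilon\le2$, where $C_1$ is a large constant. Put $r_i=(\epsilon^{2/p}+X_i^2)^{p/4}$. We claim that $z>E_*$ and
$$m\le1-cr,\qquad T(z)\ge\mathcal E+cr,\qquad T(z)^{-1}r^{1-j}\le Cr^{-j}\quad(j=1,2,3).\tag{15}$$
Indeed, $r$ varies on the scale $L=d\epsilon^{1/p}$, and $L^{-2}\le C_1^{-1/2}r$. By (14), $|\Delta r^j|\le CC_1^{-1/2}r^{j+1}$ for $|j|\le3$. For $\bar m=1-\theta r$ with a small constant $\theta$, (3) gives
$$1/\bar m+S\bar m\le2+C\theta r^2-(1-W)\bar m\le2+\epsilon/2 .$$
Hence $z>E_*$ and $m\le\bar m$. It follows that $m^{-2}-W\ge\theta r$, which gives the second bound. For large $C_1$ it also gives $Tr^{-j}\ge\frac\theta2r^{1-j}$, and so the third. By (11), (13) and (15),
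$$J\le C/r\le C\epsilon^{-1/2},\qquad K_{ij}(z,z)\le Cb^{-1}\epsilon^{-1/4}.\tag{16}$$

*A local estimate.* Suppose $z\ge E_*$ and $m(z)\le2$. Let $Y$ be an interval of length $bL$, with $C\le L\le d$. Suppose its concentric triple lies in $I$ and $|1-W|\le w$ there. Then
$$\frac1{bL}\sum_Y(m-1)^2\le C\big(|z-2|+w+L^{-4}\big),\qquad z\ge2-C(w+L^{-4}).\tag{17}$$
To see this, take $q=\chi^4$, with $\chi$ a smooth cutoff equal to one on $Y$ and supported in its double. Pair (9) with $q$ and use $\sum\Delta q=0$:
$$\sum q\,(m-1)^2/m=\sum q\,[z-2+(1-W)m]-\sum(m-1)\Delta q .$$
By (14), $|\Delta q|\le CL^{-2}(\chi^2+L^{-2})$. The Cauchy–Schwarz inequality then gives
$$\tfrac14\textstyle\sum q(m-1)^2\le(z-2)\sum q+C(w+L^{-4})bL,$$
which proves (17).

*Descent to the edge.* Put $z_1=2+C_1\epsilon_c$. On the whole of $I$,
$$|E_*-2|\le C\epsilon_c,\qquad 0\le m(E_*)-m(z_1)\le C\sqrt{\epsilon_c}.\tag{18}$$
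Let $L=\epsilon_c^{-1/4}$, and consider $z\in[E_*,z_1]$ with $m(z)\le2m(z_1)$. By (17), $\delta=z_1-z\le CL^{-4}$. Since $\rho\ge\frac13\rho^2+\frac23$ for $1\le\rho\le2$,
$$T(z,z_1)\ge\tfrac13T(z_1)+\tfrac23T(z)\ge c(\mathcal E+L^{-2}).$$
Apply (12) and (10) to $u=m(z)-m(z_1)$, with $\chi_j=e^{-\theta|j-i|/bL}$ and $\theta$ small. The last term of (12) is at most $C\theta^2L^{-2}\|\chi u\|^2$, so
$$\mathcal E(\chi u)+L^{-2}\|\chi u\|^2\le C\delta^2bL^3 .$$
By (13), $(Su)_i\le C\delta L^2$ for every $i$. Therefore $u=m(z)m(z_1)(\delta+Su)\le CL^{-2}$. This strictly improves the hypothesis $m(z)\le2m(z_1)$. By continuity the bounds hold down to $z=E_*$, which proves (18).

**3.** We now sum the nonplanar graphs. By Wick's theorem, the joint cumulant of $\operatorname{tr}H^{n_1},\dots,\operatorname{tr}H^{n_k}$ is a sum over connected gluings of $k$ rooted oriented polygons. Twisted gluings are allowed when $\beta=1$. Vertices carry labels and edges carry factors $S_{ij}$. Let $M_s(\mathbf n)\ge0$ be the contribution of the graphs with $s$ independent cycles. Constants may now depend on $k$.

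Insert three numbered flags (dangling half-edges) in each face, the first at the root. Face $a$ allows $(n_a+1)(n_a+2)$ insertions and then has $n_a+3$ corners. Give each of these corners the weight $1/z_a$.

Counting flags in the degrees, delete vertices of degree one repeatedly, and then suppress those of degree two. What remains is a *skeleton*: a flagged gluing with all degrees at least three. The original gluing is recovered uniquely in three steps. Replace each edge by a path, extend each flag by a possibly empty path, and plant a tree in each corner. Summing the geometric series along the paths gives the exact formula
$$G_s(\mathbf z):=\sum_{\mathbf n}M_s(\mathbf n)\prod_a\frac{(n_a+1)(n_a+2)}{z_a^{n_a+3}}=\sum_{\Gamma}\ \sum_{\rm labels}\ \prod_{\rm edges}K_{ij}(z_a,z_{a'})\prod_{\rm flags}J_i(z_a)\prod_{\rm corners}m_i(z_a).\tag{19}$$
Here $\Gamma$ runs over the skeletons with $s$ cycles, and $a,a'$ denote the adjacent faces.

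If $\Gamma$ has $v$ vertices and $e$ edges, then $3v\le2e+3k$. Equivalently, $v\le2s+3k-2$, with equality exactly when $\Gamma$ is cubic. Cutting the $s$ edges outside a spanning tree leaves a plane tree of size $O(s+k)$ and a pairing of $2s$ half-edges. So there are at most $C^{s+1}s!$ skeletons.

Suppose that $z_0\in[1,3]$ and the numbers $\tau\le1$, $g$, $V$ are such that, at $z=z_0+\delta>E_*$ and for all $\tau\le\delta\le1$,
$$m\le C,\qquad J\le C\delta^{-1/2},\qquad K_{ij}\le Cg\tau(\tau/\delta)^{1/4},\qquad\textstyle\sum_iJ_i^3\le CV\tau^{-3}.\tag{20}$$
Bound the $s$ edges outside a spanning tree by $\max K_{ij}$. Each tree edge has norm at most $C\delta^{-1/2}$ on every space $l^q$. Apply Hölder's inequality along the tree, with three flags in $l^3$ and the others in $l^\infty$. For $z_a\ge z_0+\delta$, the value of $\Gamma$ in (19) is then at most
$$C^{s+1}V\tau^{-3k}g^s(\tau/\delta)^{5s/4}\,\delta^{(2s+3k-2-v)/2}.\tag{21}$$

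Define measures on $[0,\infty)^k$ by
$$\mu_s=\tau^{3k}\sum_{\mathbf n}M_s(\mathbf n)\prod_a\frac{(n_a+1)(n_a+2)}{z_0^{n_a+3}}\ \delta_{\tau\mathbf n},\qquad\mu=\sum_s\mu_s .$$
Let $t\ge1$. Then $\mu_s([0,t]^k)=0$ unless $s\le kt/\tau$. In the remaining cases use (21) with $\delta=\tau\max(1,s/kt)$. Replacing $z_0$ by $z_0+\delta$ costs a factor at most $Ce^{kt+s}$. Therefore
$$\mu_s([0,t]^k)\le Ve^{Ct}\big(Cgt^{5/4}s^{-1/4}\big)^s,\qquad\mu([0,t]^k)\le V\exp(Ct+Cg^4t^5),\tag{22}$$
where the power is read as $1$ for $s=0$.

**4.** We can now prove (I). For the upper bound take $z_0=2$ and $\tau=\epsilon/M$, with $M$ a large constant. By (16), the bounds (20) hold with
$$g=(b\tau^{5/4})^{-1}\le1,\qquad V=bd\,\tau^{3/2+1/p}\le\nu/g .$$
For $k=1$ and $t=1/g$, (22) gives $\mu([0,t])\le\nu e^{C/g}$. The even $n\in[t/2\tau,t/\tau]$ alone contribute at least $c\,e^{M/8g}\,\mathbb P(\lambda_1>2+\epsilon)$. For large $M$ this is the upper bound in (4).

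For the lower bound put $L=\epsilon^{-1/4}$. The region $|X_i|^p\le\epsilon$ contains at least $\nu$ disjoint intervals of length $\lfloor bL\rfloor$. The corresponding principal submatrices are independent, and their eigenvalues do not exceed $\lambda_1$. Each submatrix $H'$ has the same law as $-H'$. So it suffices to show that
$$\mathbb P(\|H'\|>z)\ge e^{-Cb\epsilon^{5/4}},\qquad z=2+\epsilon.\tag{23}$$
Work on one such interval. By (16), the bounds (20) hold there with $z_0=2$, $\tau=\epsilon/2$, $g=(b\tau^{5/4})^{-1}\asymp L^5/b$ and $V=1/g$.

We first bound the propagator at $z$ from below. Let $f$ be a smooth bump supported in the middle third and equal to one near the center. By (17), $\langle f,Tf\rangle\le Cb/L$. Hence $\tilde K=PT^{-1}P^{\mathsf T}$ satisfies $\tilde K_{ii}\ge cL/b$ near the center. Apply the second inequality of (13) to the $i$-th column of $T^{-1}P^{\mathsf T}$, whose energy $\mathcal E$ is at most $\tilde K_{ii}$:
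$$|\tilde K_{ij}-\tilde K_{ii}|^2\le Cb^{-1}(1+|i-j|/b)\,\tilde K_{ii}.$$
Since $L$ is large, $K_{ij}\ge cL/b$ on a central interval of length $cbL$. There also $J\ge cK\mathbf 1\ge cL^2$.

A cubic skeleton with $k=1$ has $2s+1$ vertices and $3s$ edges. Restricting its labels to the central interval shows that its value is at least
$$c^{s+1}(bL)^{2s+1}(L/b)^{3s}L^6 .$$
The number of rooted orientable cubic one-face maps of genus $h$ is $2(6h-3)!/(12^hh!(3h-2)!)$ [11]. Placing three flags on the root edge gives at least $c^ss!$ cubic skeletons for $s=2h\ge2$. Together with (21), this gives
$$\tau^3G_s(z)\ge g^{-1}(cgs)^s,\qquad\tau^3G_s(2+\tau)\le g^{-1}(Cgs)^s.\tag{24}$$
Since $z=2+2\tau$, there is a constant $C_2$ such that the terms with $n>n_1=C_2s/\tau$ carry at most half of $G_s(z)$. Choose an even $s\in[M/g,2M/g]$, with $M$ a large constant. Then
$$\mathbb E\sum_{n\le n_1,\ n\text{ even}}\tau^3(n+2)^2\operatorname{tr}(H'/z)^n\ge e^s/g.\tag{25}$$

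For an eigenvalue with $|\lambda|\le z$, the even powers $(\lambda/z)^n$ do not increase with $n$. Such eigenvalues therefore contribute at most $Cs^3\mu([0,1])\le Cs^3/g$ to (25). For large $M$ this is less than $e^s/2g$.

The contribution $Z$ of the other eigenvalues thus has $\mathbb EZ\ge1$, and it vanishes unless $\|H'\|>z$. By (22) with $k=1,2$ and $t=C_2s\le C/g$, we have $\mathbb EZ^2\le e^{C/g}$. The inequality $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ gives (23). This proves (I).

We deduce (III), using (II) only for its last assertion. If $d\ge cd_c$, then $\epsilon_c$, $|E_*-2|$ and $N^{-2/3}$ are all $O(b^{-4/5})$. So (4) gives, for each large fixed $t$,
$$\liminf\mathbb P(\lambda_1>E_*+tb^{-4/5})\ge e^{-Ct^{5/4}}.\tag{26}$$
The Tracy–Widom tail is $\exp(-(2\beta/3+o(1))t^{3/2})$ [12], so (6) fails.

To obtain (8), write $\nu=(d/d_c)(b\epsilon^{5/4})^{(p+4)/5p}$. In (4), take $b\epsilon^{5/4}$ to be a small multiple of $\log(d/d_c)$, and then a large one. For the last assertion of (III), pass to a subsequence on which either $d\ge cd_c$ or $d/d_c\to0$. In the first case use (26). In the second use (6) and $b^{-4/5}\ll N^{-2/3}$.

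**5.** From now on $\ell^5\ll b$, so $\epsilon_c=\ell^{-4}$. Regard vectors as step functions of $x=i/b\ell$, with $\int f=(b\ell)^{-1}\sum f_i$. Put
$$m_*=m(E_*),\qquad y=\ell^2(m_*-1),\qquad\mathcal T=\ell^2T(E_*),\qquad\omega=(1+x^2)^{-p/4}.$$
The function $\omega^3$ is integrable because $p\ge1$. By (18), $\ell^2T(z_1)-\mathcal T$ is a bounded diagonal matrix. Hence (15) gives
$$y\le C-c/\omega,\qquad\mathcal T+C\ge\ell^2\mathcal E+c/\omega.\tag{27}$$

Suppose that $\int\chi^2f^2$ and $(\ell/b)\mathcal E(\chi f)$ stay bounded for every smooth cutoff $\chi$. The interpolated block averages of $f$ are then bounded in $H^1_{\rm loc}$. So a subsequence of $f$ converges in $L^2_{\rm loc}$, and $Sf$ converges locally uniformly to the same limit. This has the following consequence.

$(*)$ *If $f\ge0$, $\max f=1$ and $\mathcal Tf\le C$, then $f\le C\omega$, and a subsequence converges in this sense to a nonzero limit. If $\mathcal Tf\le Cf$, then $f\le C\omega^3$.*

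The pointwise bounds follow from the last part of (15), applied once or three times. The local energy is bounded by (12) and (27). The maximum of $f$ is attained at bounded $x$, and there $Sf\ge m_*^{-2}-C\ell^{-2}\ge\frac12$. So the limit is nonzero.

*The limiting equation.* At bounded $x$, equation (9) reads
$$\ell^2\Delta y+y^2/m_*=\ell^4(E_*-2)+\ell^4(1-W)m_* .$$
By (17), $\int_{x_0}^{x_0+1}y^2\le C(1+|x_0|^p)$. Pair the equation with $\chi^2y$ and use (12) and $y^3\le Cy^2$. This bounds the local energy of $y$. Along a subsequence, $\ell^4(E_*-2)\to\varepsilon_0$ and $y\to y_0$ in $L^2_{\rm loc}$. By (14) and (3), the limit solves the first equation in (5). It tends to $-\infty$ by (27), and the local $L^2$ bound and the equation give polynomial growth.

Also $\ell^2(m_*^{-2}-W)\to-2y_0$ in $L^2_{\rm loc}$. So $f\to f_0$ in $L^2_{\rm loc}$ implies
$$\mathcal Tf\to\mathcal T_0f_0:=-Bf_0''-2y_0f_0$$
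as distributions. Applying $(*)$ to the kernel vector of $\mathcal T$ gives the positive function $\psi$ in (5). Since $y_0\to-\infty$, it decays exponentially, and every bounded or square-integrable solution of $\mathcal T_0f=0$ is a multiple of it. The kernel vector $\psi_*$, normalized in $L^2$, thus satisfies $\psi_*\le C\omega^3$ and $\psi_*\to\psi$.

If $(\varepsilon_1,y_1,\psi_1)$ also solves (5), then $\mathcal T_0(y_0-y_1)+(y_0-y_1)^2=\varepsilon_1-\varepsilon_0$. Integrating against $\psi$ gives
$$\textstyle\int\psi\,(y_0-y_1)^2=(\varepsilon_1-\varepsilon_0)\int\psi.$$
So $\varepsilon_1\ge\varepsilon_0$. By symmetry $\varepsilon_1=\varepsilon_0$, and then $y_1=y_0$. The solution is therefore unique, and the whole sequence converges.

By (27), unit eigenvectors of $\mathcal T$ with bounded eigenvalues are precompact in $L^2$. Since $\ker\mathcal T_0$ is one-dimensional, the second eigenvalue of $\mathcal T$ is at least $c$.

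*The square root.* Let $z=E_*+\delta$ with $0<\eta=\ell^4\delta\le C$, and put $u=\ell^2(m_*-m(z))$. By (10),
$$\mathcal Tu+\frac{u^2}{m_*^2\,m(z)}=\eta,\qquad\int\frac{\psi_*u^2}{m_*^2\,m(z)}=\eta\int\psi_*.\tag{28}$$
The second identity gives $\max u\ge c\sqrt\eta$. So $(*)$ applies to $f=u/\max u$ along any sequence of such $\eta$. Its limits are nonzero, so the same identity gives $\max u\le C\sqrt\eta$. If $\eta\to0$, then $\mathcal Tf\to0$, and every limit is a multiple of $\psi$. The multiple is fixed by (28):
$$u\le C\sqrt\eta\,\omega,\qquad u/\sqrt\eta\to\kappa\psi\ \text{ as }\eta\to0,\qquad\kappa^2=\textstyle\int\psi\big/\!\int\psi^3.\tag{29}$$
This is the expansion found formally in [1].

By convexity, $-m'(z)\le(m_*-m(z))/\delta\le C\delta^{-1/2}\omega$. Hence $T(z)\ge c\sqrt\delta$ by (10). With (27) this gives $\mathcal E+\ell^{-2}\le C\eta^{-1/2}T(z)$. So, by (13),
$$J\le C\delta^{-1/2}\omega,\qquad K_{ij}\le C\delta^{-1/2}/(b\ell).\tag{30}$$
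Now put $\tau=(b\ell)^{-2/3}$. Our condition $\ell^5\ll b$ says exactly that $b^{-4/5}\ll\tau\ll\ell^{-4}$. Use (30) for $\delta\le C\ell^{-4}$ and (16) for larger $\delta$. Then (20) holds with $z_0=E_*$ and $g=V=1$.

*The propagators.* Let $z_a=E_*+\tau(\zeta_a+o(1))$ with $\zeta_a>1$, and put $\eta=\ell^4\tau\to0$. We claim that
$$\sqrt\tau J(z_a)\to\frac{\kappa\psi}{2\sqrt{\zeta_a}},\qquad\frac{K_{ij}(z_a,z_{a'})}\tau=\frac{\psi(x_i)\psi(x_j)}{\gamma_{aa'}}+o(1),\qquad\gamma_{aa'}=\kappa\big(\sqrt{\zeta_a}+\sqrt{\zeta_{a'}}\big)\!\int\!\psi^3,\tag{31}$$
the first in $L^2_{\rm loc}$ and the second uniformly in $i,j$. The first follows from (29), because $-m'$ lies between difference quotients of the convex function $m$.

For the second, write $\ell^2T(z_a,z_{a'})=\mathcal T+\sqrt\eta\,Q$. By (29), the diagonal matrix $Q\ge0$ is bounded and tends to $\kappa(\sqrt{\zeta_a}+\sqrt{\zeta_{a'}})\psi$. Let $\phi$ be the positive $L^2$-normalized ground state. By $(*)$, $\phi\le C\omega^3$, $\phi\to\psi$, and $S\phi\to\psi$ uniformly. Pairing with $\psi_*$ shows that the eigenvalue of $\phi$ is $\sqrt\eta(\gamma_{aa'}+o(1))$. This mode gives the main term in (31). The other eigenvalues are at least $c$. By (27) and (13), they contribute $O(\ell/b)=O(\tau\sqrt\eta)$ to $K_{ij}$. This proves (31).

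**6.** It remains to pass from graphs to eigenvalues. By (21), a skeleton that is not cubic has value $o(\tau^{-3k})$. For a cubic skeleton, $3v=2e+3k$. So $\tau^{3k}$ times its value is an integral over the vertex positions $x$, with kernels $K/\tau$, flag functions $\sqrt\tau J$, and bounded factors $m$ that tend to $1$ locally in measure.

Replace the edges outside a spanning tree by their limits (31). By the proof of (21), the error is $o(1)$. Then integrate from the leaves to the root, using $\tau^{-1}\int K(x,x')\,dx'\le C\omega(x)$. At each vertex other than the root, the kernel acts on a product of two functions that are bounded by $C\omega$ and converge locally in measure. The region $|x'|>R$ contributes $O(\omega(R)^2)$, so (31) gives the limit. The result is again bounded by $C\omega$. At the root the integrand is dominated by $C\omega^3$.

Thus $\tau^{3k}$ times the value tends to
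$$\Big(\int\psi^3\Big)^v\prod_{\rm edges}\frac1{\gamma_{aa'}}\prod_{\rm flags}\frac\kappa{2\sqrt{\zeta_a}}=\Big(\frac N{b\ell}\Big)^{k-e/3}\prod_{\rm edges}\frac1{\sqrt{\zeta_a}+\sqrt{\zeta_{a'}}}\prod_{\rm flags}\frac1{2\sqrt{\zeta_a}},\tag{32}$$
because $N/b\ell=\kappa^3\int\psi^3$.

Now take the GOE or GUE of size $N$, rounded to an integer, with $S_{ij}=1/N$. Its planar edge is $2$, and
$$m(2+\delta)=1-\sqrt\delta+O(\delta),\qquad J=\frac1{1-m^2},\qquad K_{ij}=\frac1{N(1-m(z)m(z'))}.$$
With the same $\tau$, it satisfies (20) with $g=V=1$, and each cubic skeleton has exactly the limit (32).

The Laplace transform of $\mu_s$ at $\boldsymbol\zeta$ is $(1+o(1))\tau^{3k}G_s(E_*e^{\tau\zeta_1},\dots,E_*e^{\tau\zeta_k})$. By the continuity theorem, $\mu_s$ has the same vague limit in both models. By (22), so does $\mu$. Therefore the variables
$$\tau\sum_n\varphi(\tau n)\operatorname{tr}(H/E_*)^n,\qquad\varphi\in C_c^\infty(0,\infty),\tag{33}$$
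have the same limiting joint moments in both models.

Put $\xi_j=\tau^{-1}\log|\lambda_j/E_*|$. A positive eigenvalue contributes to (33) a Riemann sum for $\int\varphi(t)e^{t\xi_j}dt$. A negative one contributes an alternating sum. The Riemann error and the alternating sum are both at most $\tau\int|\partial_t(\varphi e^{t\xi_j})|\,dt$. Summed over $j$, this is at most $C\tau$ times an average of $\operatorname{tr}(H/E_*)^n$ over even $n$, with $\tau n$ in a larger compact subinterval of $(0,\infty)$. By (22), it tends to zero in every $L^q$.

It follows that the functions
$$\mathbb E\prod_{a=1}^k\ \sum_{\lambda_j>0}e^{t_a\xi_j}$$
have the same distributional limit on $(0,\infty)^k$ in both models. They are nonnegative and convex, so they also converge pointwise.

These functions are the Laplace transforms of the moment measures of the points $\xi_j$, and we conclude as in [10, 9]. The numbers of points in half-lines have the same limiting joint moments as for the Gaussian ensemble. There the points $N^{2/3}(\lambda_j-2)$ converge to the Airy$_\beta$ process [12], whose counting variables are determined by their moments. Since $E_*\to2$, this proves (6).

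Finally we obtain the eigenvector by perturbing the wire. Pairing (9) at $E_*$ with any $q\ge0$ gives
$$E_*\sum q=\sum(q/m_*+m_*Sq)\ge2\sum\sqrt{q\,Sq},\tag{34}$$
with equality for $q=\psi_*$. This is a dual form of Lehner's formula [13].

Let $\sigma=\ell^{-2}\sqrt\tau$, so that $\tau\ll\sigma\ll\ell^{-4}$. Put $D=1+\sigma f(x)$ and $\hat H=DHD$. The variances $\hat S=D^2SD^2$ satisfy our assumptions with the same $U$ and $B$, because $\sigma=o(\epsilon_c)$ and $\sigma/\ell\le\ell^{-5}\le1/d$.

For $q>0$ we have $\hat Sq=(1+4\sigma f+o(\sigma))Sq$ uniformly. Use (34) for both wires, taking for $q$ the kernel vector of the perturbed one. This gives
$$\hat E_*-E_*\le4\sigma\Big(\int f\psi\Big/\!\int\psi+o(1)\Big).$$
On the other hand, the trial vector $D^{-1}\Psi$ gives
$$\hat\lambda_1-\lambda_1\ge4\sigma\Big(\sum_if(x_i)|\Psi_i|^2+o_{\mathbb P}(1)\Big).$$
By (6), the two left sides differ by $O_{\mathbb P}(\tau)=o_{\mathbb P}(\sigma)$. Applying this to $f$ and to $-f$ proves (7), and completes the proof of (II).
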